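\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{property}{Property}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\uF}{\underline{F}}
\newcommand{\ug}{\underline{g}}

\begin{document}

\title{Distributed optimization based on the Douglas-Rachford envelope takes $\tilde\Theta(d^{5/3})$ rounds when clients are many}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Methods that minimize the Douglas-Rachford envelope of a client-server problem in $\R^d$ ask every client for one regularized local solve per round. We determine, up to logarithms, how many such rounds a deterministic server needs on ill-conditioned problems with many clients. A new cutting plane method uses $\tilde O(d^{5/3})$ rounds for any number $m$ of clients, where earlier techniques give $\tilde O(d\min\{m,d\})$. We prove a matching lower bound for $m\ge d^{5/6}$.
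\end{abstract}

\section{Introduction}
A server and $m$ clients wish to
\begin{align}
\underset{x\in\R^d}{\text{minimize}}\quad F(x):=\sum_{i=1}^m f_i(x)+\frac{\lambda}{2}\|x\|^2, \label{prob}
\end{align}
where the convex loss $f_i$ has an $L_2$-Lipschitz gradient and is known only to client $i$. Yi and Freris \cite{yi} proposed QND2R, which runs BFGS on the Douglas-Rachford envelope \cite{patrinos} of the dual problem. With their penalty $\gamma=\lambda/(3m)$ and $g_i:=f_i+\frac\gamma2\|\cdot\|^2$, this envelope equals
\[
H^{\rm DR}_\gamma(y)=\frac{m}{16\gamma}\|\hat y\|^2+\sum_{i=1}^m g_i^*\big(\tfrac12\hat y-y_i\big),\qquad \hat y=\frac1m\sum_{i=1}^m y_i,
\]
where $g_i^*$ is the conjugate of $g_i$. One evaluation takes one \emph{round}: the server sends each client a \emph{query} $v_i\in\R^d$ and receives
\begin{align}
\nabla g_i^*(v_i)=\underset{x}{\text{argmin}}\Big\{f_i(x)-v_i^\top x+\frac\gamma2\|x\|^2\Big\}\quad\text{and}\quad g_i^*(v_i). \label{round}
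\end{align}
QND2R converges superlinearly, but this guarantee is asymptotic and the envelope has $md$ variables. How many rounds does the best possible server need, and how far can this number grow as clients are added?

Let $\kappa=L_2/\gamma$, and let $\tilde O$ hide powers of $\log(md\kappa/\epsilon)$, where $\epsilon$ is the relative accuracy. Standard tools \cite{bubeck} give three upper bounds. Accelerated gradient descent on the envelope takes $\tilde O(\sqrt\kappa)$ rounds. The center of gravity method on the envelope takes $\tilde O(md)$. Finally, the server can recover all gradients $\nabla f_i(x)$ in $\tilde O(d)$ rounds and cut in the primal space, as in the reduction of separation to optimization \cite{gls}, for a total of $\tilde O(d^2)$. More recent cutting plane methods do not lower these counts. The method of \cite{lsw} handles two sets with linear optimization oracles in $\tilde O(d)$ calls, and \cite{halbey} uses $\tilde O(d^2)$ such calls to minimize over one set with feasible queries. The methods of \cite{dong,ghadiri} need only $\tilde O(md)$ calls in total for $m$ blocks of size $d$, but choose them sequentially. On the other side, the round lower bounds of \cite{arjevani,scaman} need a dimension at least proportional to the number of rounds, and the sharp bound for a single function \cite{obozov} is $\tilde\Theta(\min\{d,\sqrt\kappa\})$. For large $m$ and $\kappa$, the published results that we know thus leave the exponent of $d$ anywhere between $1$ and $2$. We show that it is $5/3$.

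\textbf{Contributions}:
\begin{enumerate}
\item We give a deterministic method that uses $\tilde O(d^{5/3})$ rounds of the form (\ref{round}), for every $m$ and $\kappa$ (Theorem~\ref{upper}).
\item For $m\ge\sqrt d$ and polynomially large $\kappa$, we prove that every deterministic method needs $\Omega(\min\{\sqrt m\,d^{5/4},d^{5/3}\}/\log d)$ rounds, even at constant accuracy (Theorem~\ref{lower}). This matches the upper bound when $m\ge d^{5/6}$.
\item Our main tool replaces volume by a potential that accepts nonconcave scores and decreases under a cut through any boundedly reweighted mean (Property~\ref{pV}).
\end{enumerate}

\section{Algorithm Establishment}
We count rounds only, and allow the server any computation. Let $m,d\ge2$, $\kappa\ge1$, $\epsilon\in(0,1]$ and $\Lambda=\log(md\kappa/\epsilon)$. In Secs.~II and III, ``polynomial'' means $e^{O(\Lambda)}$. We write $\|x\|_A^2=x^\top Ax$, and $\mathbb B_\rho$ for the ball of radius $\rho$ about the origin.

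Let $x^\star$ minimize $F=\sum_ig_i+m\gamma\|\cdot\|^2$, with value $F^\star$. Let $\ell_i^\star$ be the tangent of $g_i$ at $x^\star$ and $v_i^\star$ its slope. Rescaling $x$ and $F$ does not change $\kappa$, so under Assumptions~\ref{a1} and \ref{a2} below we may take $\gamma=1$, $\|x^\star\|\le1$ and $\|v_i^\star\|\le L:=\kappa+1$. After a first round with $v_i=0$, the server subtracts constants so that $\min g_i=0$. Since $\nabla g_i^*$ is $1$-Lipschitz, $|g_i^*|\le3L^2$ on $\mathbb B_L$. Also $0\le F^\star\le2mL^2$.

All our queries lie in $\mathbb B_L$. A query $v$ yields the minorant $x\mapsto v^\top x-g_i^*(v)$ of $g_i$. The \emph{model} $\ug_i$ is the maximum of the minorants found so far, and $\uF=\sum_i\ug_i+m\|\cdot\|^2\le F$. Given a level $\tau<F^\star$, the aim is to raise $\min\uF$ to about $\tau$.

\subsection{Localization by perturbed leaders}
Let $S\subset\R^n$ be compact with nonempty interior, let $\varphi$ be continuous on $S$, and let $\omega$ be a standard Gaussian vector. Define
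\begin{align}
V(S,\varphi)=\min_{G\succ0}\Big\{\E\max_{z\in S}\big\{z^\top G\omega+\varphi(z)\big\}-\log\det G\Big\}. \label{V}
\end{align}
For the optimal $G$, the inner maximizer is a random vector $Z$, which we call the \emph{leader} of $(S,\varphi)$. A point is \emph{central} for $Z$ if it equals $\E[pZ]$ for some random variable $p\in[\frac12,\frac32]$ with $\E p=1$. The random objective is that of follow-the-perturbed-leader \cite{kalai}. For $\varphi=0$, $G$ puts $S$ in minimal mean width position \cite{giannopoulos} and $\E Z$ is the Steiner point, whose movement is charged to mean width in \cite{chasing}.

The server keeps a convex body $P$ with $\{x\in\mathbb B_2:\uF(x)\le\tau\}\subseteq P\subseteq\mathbb B_2$, and a matrix $Q\succ0$. It obtains a center $c$, a matrix $A$ and a leader $Z$ from
\begin{align}
\Phi(P)=\min_{c\in\R^d,\,A\succ0}\Big\{V\big(P,\|\cdot-c\|_{A+Q}^2\big)-\log\det A\Big\}. \label{Phi}
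\end{align}
The term with $A$ spreads the leader over $P$, and the term with $Q$ slows the center down. The server evaluates $\uF$ at central points $c\pm\xi$, called \emph{probes}, and cuts $P$ if a value exceeds $\tau$ (Alg.~1).

\begin{algorithm}[t]
\caption{Test of a level $\tau$ (server view)}
\textbf{initialization}: $P=\mathbb B_2$, $Q=I/4$, reference slopes $a_i=0$
\begin{algorithmic}[1]
\For{stage $=1,\dots,\lceil\log_2(2mL/\epsilon_0)\rceil$}
\State reset all learners, discard the anchor $\hat c$, set $t=0$
\While{$t<T$}
\State obtain $c,A,Z$ from (\ref{Phi})
\State if there is no anchor or $\|c-\hat c\|_Q>s$, set $\hat c=c$ and solve (\ref{anchor}) for all $i$
\State run Alg.~2 for all $i$ in parallel, obtaining the probes and the weights $\eta_i$
\State if $\min_{\mathbb B_1}\uF\ge\tau-\epsilon_0$, \textbf{return} ``certified''
\If{$\uF(x)>\tau$ at a probe $x$}
\State take $u\in\partial\uF(x)$ and set $P=\{z\in P:\uF(x)+u^\top(z-x)\le\tau\}$
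\State undo the changes made to the learners in line 6
\Else
\State set $t=t+1$ and record \emph{step} $t$: $c_t=c$, $A_t=A$, $\eta_{i,t}=\eta_i$
\EndIf
\EndWhile
\State set $Q=\frac1{3T}\sum_tA_t$, and let $a_i$ solve (\ref{ref}) for all $i$
\EndFor
\State \textbf{return} ``not certified''
\end{algorithmic}
\end{algorithm}

\subsection{Query selection}
For each client $i$, the server runs a \emph{learner} that chooses the queries. As in \cite{dong}, a query either confirms a guess or shrinks a set that belongs to this client alone. The difference is that nobody waits for a client whose guess was wrong.

Identify an affine function $\ell(x)=v^\top x+b$ with $(v,b)$, and let $\mathcal L=\{(v,b):\|v\|\le L,\ |b|\le4L^2\}$. The state of a learner is a pair $(S,\varphi)$. A reset gives $\varphi=0$ and
\[
S=\{(\theta,\ell_1,\ell_2):0\le\theta\le1,\ \ell_1,\ell_2\in\theta\mathcal L\}\subset\R^{2d+3}.
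\]
Given $c$, $A$ and a parameter $r\in(0,1]$, the reward
\[
R(\theta,\ell_1,\ell_2)=\tfrac12(\ell_1+\ell_2)(c)+r\|\nabla\ell_1-\nabla\ell_2\|_{A^{-1}}
\]
favors pairs that are high at $c$ and have different slopes. Lemma~\ref{lserver} will give $\|c\|\le2$ and $A^{-1}\preceq4I$, so $|R|\le Y\theta$ on $S$ with $Y=10L^2$.

A \emph{trial} of a score $\varphi'$ is the following. Let $(\theta,\ell_1,\ell_2)$ be the leader of $(S,\varphi')$ and put $w_i=\nabla\ell_1-\nabla\ell_2$. All learners make their trials simultaneously, and a learner with no trial to make uses $w_i=0$. Property~\ref{pprobe}, applied to $w_1,\dots,w_m$, supplies common probes $c\pm\xi_1,\dots,c\pm\xi_J$. In $2J$ rounds, client $i$ is queried at the slopes of
\begin{align}
\ell_j^\pm=\frac{1}{\E\theta}\,\E\Big[\tfrac12(\ell_1+\ell_2)\pm\tfrac14\operatorname{sign}(w_i^\top\xi_j)(\ell_1-\ell_2)\Big]\in\mathcal L. \label{guess}
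\end{align}
The trial \emph{passes} if every $\ell_j^\pm=(v,b)$ has $b\le-g_i^*(v)$, in which case $\ell_j^\pm\le\ug_i$. Otherwise it \emph{fails}, and one of the returned points is a \emph{witness} $x$ with $\ell_j^\pm(x)>g_i(x)$. The value $g_i(x)=v^\top x-g_i^*(v)$ is known to the server.

Alg.~2 tries to add the reward to the score $N$ times, where $N$ is a power of two. It uses $K=1+\log_2N$ simultaneous trials, hence $2JK$ probes and rounds.

\begin{algorithm}[t]
\caption{(learner of client $i$, with state $(S,\varphi)$)}
\begin{algorithmic}[1]
\State set $\varphi_0=\varphi$
\State for $k=1,\dots,N$, choose $y_k\in[-Y,Y]$ so that $\varphi_k=\varphi_{k-1}+R-y_k\theta$ has $V(S,\varphi_k)=V(S,\varphi)$
\If{the trial of $\varphi_N$ passes}
\State set $\varphi=\varphi_N$ and $\eta_i=1$
\Else
\State by bisection, find $k$ such that $\varphi_k$ has failed, with witness $x$, and either $k=1$ or $\varphi_{k-1}$ has passed
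\State set $\varphi=\varphi_k$, $\eta_i=(k-1)/N$ and $S=S\cap\{\ell_1(x)\le\theta g_i(x),\ \ell_2(x)\le\theta g_i(x)\}$
\EndIf
\end{algorithmic}
\end{algorithm}

To limit the harm done by a failure, the server prepares minorants at an \emph{anchor} $\hat c$ near the center. At the end of a stage it also renews the reference slopes $a_i$. These two tasks are
\begin{align}
&\underset{v\in\mathbb B_L}{\text{maximize}}\quad v^\top\hat c-g_i^*(v)-s\|v-a_i\|_{Q^{-1}}, \label{anchor}\\
&\underset{v\in\mathbb B_L}{\text{maximize}}\quad v^\top\bar c_i-g_i^*(v),\qquad \bar c_i=\textstyle\sum_t\eta_{i,t}c_t\big/\sum_t\eta_{i,t}. \label{ref}
\end{align}
For a concave function with range $\Delta$ on a ball in $\R^d$, the center of gravity method finds a $\delta$-optimal point among $O(d\log(2+\Delta/\delta))$ first order queries \cite[Thm.~2.1]{bubeck}. We use it to solve (\ref{anchor}) and (\ref{ref}) to accuracy $\delta$, for all clients in parallel.

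With $r_0$ from Property~\ref{pprobe} and a large absolute constant $C$, the parameters are
\[
\epsilon_0=\frac{\epsilon^2}3,\quad \delta=\frac{\epsilon_0}{6m},\quad N=2^{\lceil\log_2(3Y/\delta)\rceil},\quad r=\frac{r_0}{4K},\quad s=\frac{d^{1/6}}{\Lambda},\quad B=\lceil Cd\Lambda^2\rceil,\quad T=\Big\lceil\frac{56sB}{r}\Big\rceil+2B.
\]
The exponent arises as follows. A learner fails in $\tilde O(d)$ steps of a stage. Per unit of error in the reference slope, a failed step loses about $s$ and any other step gains $r\approx d^{-1/2}$, so $T\approx sd^{3/2}$ steps pay for the failures. There are $\tilde O(d/s^2)$ anchors, each costing $\tilde O(d)$ rounds. The two costs balance at $s\approx d^{1/6}$.

\section{Convergence analysis}
\begin{assumption}\label{a1}
Every $f_i$ is convex and $\nabla f_i$ is $L_2$-Lipschitz.
\end{assumption}
\begin{assumption}\label{a2}
The server knows $\lambda$, $L_2$ and a number $D>0$ with $\|x^\star\|\le D$ and $\|\nabla f_i(x^\star)\|\le L_2D$ for all $i$.
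\end{assumption}

\begin{property}\label{pV}
The minimum in (\ref{V}) is attained, the leader is almost surely unique, and $\E[Z\omega^\top]=G^{-1}$. Moreover:
\begin{enumerate}
\item[(a)] If $S$ contains a ball of radius $\rho$ on which $\varphi\ge a$, then $V(S,\varphi)\ge a+n\log(\rho/\sqrt n)$. If $S\subseteq\mathbb B_\rho$, then $V(S,0)\le\sqrt n+n\log\rho$.
\item[(b)] If $S'\subseteq S$ and $Z'$ is the leader of $(S',\varphi')$, then $V(S,\varphi)\ge V(S',\varphi')+\E(\varphi-\varphi')(Z')$.
\item[(c)] Let $\ell$ be affine, and suppose that $S'=S\cap\{\ell\ge0\}$ has nonempty interior and $\E[p\,\ell(Z)]<0$ for a random variable $p\in[\frac12,\frac32]$. Then, with $\Delta=\max_S\varphi-\min_S\varphi$,
\[
V(S',\varphi)\le V(S,\varphi)-\frac1{64\log(32(n+\Delta))}.
\]
\end{enumerate}
\end{property}
\begin{proof}
For a ball as in (a), the expectation in (\ref{V}) is at least $a+\rho\E\|G\omega\|\ge a+\rho\sqrt{2/(\pi n)}\tr G$. So the minimum is attained, and minimizing over the eigenvalues of $G$ gives the first bound of (a). For the second, take $G=I/\rho$.

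The inner maximum is convex and Lipschitz in $G\omega$. It is thus almost surely differentiable, and then its maximizer is unique. By polar decomposition and rotation invariance of $\omega$, the optimal $G$ is optimal among all matrices of positive determinant. Differentiating gives $\E[Z\omega^\top]=G^{-1}$. In particular
\begin{align}
\E[Z^\top G\omega]=n,\qquad V(S,\varphi)=n+\E\varphi(Z)-\log\det G. \label{value}
\end{align}

(b) Let $G'$ be optimal for $(S',\varphi')$. Inserting $z=Z'$ in (\ref{V}),
\[
V(S,\varphi)\ge\tr(GG'^{-1})-\log\det G+\E\varphi(Z')\ge n-\log\det G'+\E\varphi(Z').
\]
Now apply (\ref{value}) to $(S',\varphi')$.

(c) The function $\ell$ is negative somewhere on $S$ and nonnegative somewhere. Scale it so that $\nabla\ell=Ge$ with $\|e\|=1$, and put $t=e^\top\omega$. Then $\E[t\,\ell(Z)]=1$. For $z_1,z_2\in S$,
\[
|\ell(z_1)-\ell(z_2)|\le\|G(z_1-z_2)\|=\sqrt{2\pi}\,\E\max_{k=1,2}z_k^\top G\omega\le\sqrt{2\pi}\,(\E[Z^\top G\omega]+\Delta).
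\]
Hence $|\ell|\le\sqrt{2\pi}(n+\Delta)$ on $S$. For $b=\sqrt{2\log(32(n+\Delta))}$ this gives $\E[|t\,\ell(Z)|;|t|>b]\le1/16$, and therefore $\E|\ell(Z)|\ge1/(2b)$. By hypothesis, the positive and negative parts satisfy $\E\ell(Z)_+\le3\E\ell(Z)_-$. Thus
\begin{align}
\E[\ell(Z)_-;|t|\le b]\ge\frac1{8b}-\frac1{16b}=\frac1{16b}. \label{neg}
\end{align}
Fix $\omega^\perp=\omega-te$ and let $h(t)=\max_{z\in S}\{z^\top G\omega^\perp+t\ell(z)+\varphi(z)\}$. Define $\tilde h$ in the same way with $S'$. Both differ from the corresponding maxima in (\ref{V}) by $t\ell(0)$. The function $h$ is convex, with $h'(t)=\ell(Z)$ almost everywhere, while $\tilde h\le h$ is nondecreasing. Hence
\[
h(t)-\tilde h(t)\ge h(t)-\inf_{u\ge t}h(u)=\int_t^\infty h'(u)_-\,du.
\]
The normal distribution function at $u$ is at least the density divided by $1+|u|$. Using the same $G$ for $S'$, Fubini's theorem and (\ref{neg}) give
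\[
V(S,\varphi)-V(S',\varphi)\ge\E[h-\tilde h]\ge\E\frac{\ell(Z)_-}{1+|t|}\ge\frac1{32b^2}.\qedhere
\]
\end{proof}

Since $\E[Z\omega^\top]$ is invertible, $\E\theta>0$ in (\ref{guess}). Since $V$ is monotone and continuous in $\varphi$ and $|R|\le Y\theta$, the numbers $y_k$ in Alg.~2 exist.

\begin{property}\label{pprobe}
Let $Z\in\R^d$ have mean $c$ and covariance $A^{-1}$, with $\|Z-c\|_A^2\le3d$. Let $b=\sqrt{6d\log(3000d)}$ and $r_0=1/(256b)$. For any bounded random vectors $w_1,\dots,w_m$ there are $J=O(\log m)$ vectors $\xi_j$ such that all $c\pm\xi_j$ are central for $Z$ and
\[
\frac1J\sum_{j=1}^J\E|w_i^\top\xi_j|\ge r_0\,\E\|w_i\|_{A^{-1}}\qquad\text{for every }i.
\]
\end{property}
\begin{proof}
Change coordinates so that $c=0$ and $A=I$. For $u\in\R^d$ let $q=u^\top Z\,\mathbf 1\{|u^\top Z|\le b\}/(4b)$ and $\xi=\E_Z[qZ]$. The weights $p=1\pm(q-\E_Zq)$ show that $\pm\xi$ are central. Now let $u$ be standard Gaussian. We have $4b\xi=u-e$, where $e=\E_Z[(u^\top Z)Z;|u^\top Z|>b]$ satisfies $\E_u\|e\|\le3d\exp(-b^2/(6d))=10^{-3}$.

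Fix $i$ and scale so that $\E\|w_i\|=1$; the case $w_i=0$ is trivial. The variable $\E_{w_i}|w_i^\top u|$ has mean $\sqrt{2/\pi}$ and second moment at most $1$. By the Paley-Zygmund inequality it exceeds $0.39$ with probability at least $0.15$. Also $\|e\|\le0.1$ with probability at least $0.99$. So $\E_{w_i}|w_i^\top\xi|\ge1/(16b)$ with probability at least $1/8$. Draw $J=O(\log m)$ independent copies of $u$. By Chernoff's inequality and a union bound, with positive probability every $i$ is served by at least $J/16$ of them.
\end{proof}

Call $Q$ \emph{admissible} for $P$ if $\tr(Q\Cov X)\le d$ for every random vector $X$ with values in $P$.

\begin{lemma}\label{lserver}
Let $P\subseteq\mathbb B_2$ be a convex body containing a ball of radius $\rho\le1$, and let $Q$ be admissible for $P$. The minimum in (\ref{Phi}) is attained, $|\Phi(P)|=O(d\log(d/\rho))$, and:
\begin{enumerate}
\item[(a)] $\E Z=c$, $\Cov Z=A^{-1}$, and $\|z-c\|_{A+Q}^2\le3d$ for all $z\in P$.
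\item[(b)] If a convex body $P'\subseteq P$ has center $c'$, then $\|c'-c\|_Q^2\le\Phi(P)-\Phi(P')$.
\item[(c)] If $P'$ is obtained by a halfspace that excludes a central point, then $\Phi(P)-\Phi(P')=\Omega(1/\log d)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Write (\ref{Phi}) as a minimum over $(G,A,c)$. The expected maximum in it is at least $\rho\E\|G\omega\|$, and also at least $\max_{z\in P}\|z-c\|^2_{A+Q}\ge\rho^2\|A\|$. Averaging these two bounds gives attainment and the lower bound on $\Phi$. For the upper bound take $G=A=I$ and $c\in P$. Admissibility, applied to two-point distributions, gives $\|z-c\|_Q^2\le4d$ on $P$.

(a) The maximizer is almost surely unique, so we may differentiate in $c$ and $A$ under the expectation. This gives the first two claims. By (\ref{value}) the expected maximum equals $d+\tr((A+Q)A^{-1})\le3d$, which gives the third.

(b) Let $A'$ belong to $P'$. By Property~\ref{pV}(b) and part (a),
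\[
\Phi(P)-\Phi(P')\ge\|c'-c\|_{A+Q}^2+\tr(AA'^{-1})-d-\log\det(AA'^{-1})\ge\|c'-c\|^2_Q.
\]
(c) Keep $c$ and $A$, and apply Property~\ref{pV}(c) with $\Delta\le3d$.
\end{proof}

The hypotheses of this lemma hold throughout Alg.~1. The model only increases and has a polynomial Lipschitz constant on $\mathbb B_2$. A cut is made only when $\min_{\mathbb B_1}\uF<\tau-\epsilon_0$, so $P$ always contains a ball of inverse polynomial radius. The matrix $I/4$ is admissible. So is $\frac1{3T}\sum_tA_t$, by (a), because $P$ only shrinks. Also $Q\succeq I/12$, so (\ref{anchor}) and (\ref{ref}) have polynomial range and take $O(d\Lambda)$ rounds.

We turn to the learners. Let $R_t$ be the reward of step $t$. Let $\mu_{i,t}$ be the average of $\ug_i$, at the end of that step, over its $2JK$ probes.

\begin{lemma}\label{llearner}
In each stage and for each $i$, at most $B$ steps have $\eta_{i,t}<1$. If the stage is completed, then for all minorants $\ell,\ell'\in\mathcal L$ of $g_i$,
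\[
\sum_t\eta_{i,t}\mu_{i,t}\ge\sum_t\eta_{i,t}R_t(1,\ell,\ell')-T\delta.
\]
\end{lemma}
\begin{proof}
Suppose that $\varphi_k$ passes its trial, and take expectations over its leader. The function $\bar\ell=\frac12(\ell_j^++\ell_j^-)\le\ug_i$ does not depend on $j$, and
\[
\tfrac12\big[\ell_j^+(c+\xi_j)+\ell_j^-(c-\xi_j)\big]=\bar\ell(c)+\frac{\E|w_i^\top\xi_j|}{4\,\E\theta}.
\]
On the probes of the other $K-1$ trials, $\ug_i$ averages at least $\bar\ell(c)$. Hence $\mu_{i,t}\ge\E R_t/\E\theta$ by Property~\ref{pprobe}. Since $V(S,\varphi_0)=V(S,\varphi_k)$, Property~\ref{pV}(b) gives $\E(\varphi_k-\varphi_0)\ge0$. Therefore
\begin{align}
y_1+\dots+y_k\le k\,\E R_t/\E\theta\le k\mu_{i,t}. \label{backed}
\end{align}

Suppose that $\varphi_k$ fails with witness $x$. By (\ref{guess}),
\[
\E\big[p_1(\theta g_i(x)-\ell_1(x))\big]+\E\big[p_2(\theta g_i(x)-\ell_2(x))\big]<0
\]
for some $p_1,p_2\in[\frac12,\frac32]$. One of the two terms is negative. The scores have polynomial range, so by Property~\ref{pV}(c) line 7 of Alg.~2 lowers $V(S,\varphi)$ by $\Omega(1/\Lambda)$. Steps with $\eta_{i,t}=1$ leave it unchanged, and after a reset it is at most $O(d\Lambda)$.

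The set $S$ always contains the convex set $S^\star$ of all $(\theta,\theta\ell,\theta\ell')$, where $\theta\in[0,1]$ and $\ell,\ell'\in\mathcal L$ are minorants of $g_i$. Every $(v,b)\in\mathcal L$ with $b\le-3L^2$ is a minorant, so $S^\star$ contains a ball of inverse polynomial radius. Moreover, $\varphi$ has a polynomial Lipschitz constant. Shrinking this ball toward any $z\in S^\star$ gives a ball of inverse polynomial radius on which $\varphi\ge\varphi(z)-1$. By Property~\ref{pV}(a),
\[
\varphi(z)+\Omega(1/\Lambda)\cdot\#\{t:\eta_{i,t}<1\}\le O(d\Lambda).
\]
The choice $z=0$ proves the first claim. The choice $z=(1,\ell,\ell')$ gives $\varphi(z)\le B\le T$. In step $t$, the first $N\eta_{i,t}$ increments of the score are covered by (\ref{backed}). There is at most one more, and it is at least $-2Y$. Thus
\[
N\sum_t\eta_{i,t}\big(R_t(z)-\mu_{i,t}\big)\le\varphi(z)+2YT\le3YT\le NT\delta.\qedhere
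\]
\end{proof}

\begin{lemma}\label{lstage}
Let $E$ and $E^+$ be the values of $\sum_i\|v_i^\star-a_i\|_{Q^{-1}}$ before and after a completed stage. Then
\[
E^+\le\tfrac12E+\frac{14}r\,(\tau-F^\star+3m\delta).
\]
\end{lemma}
\begin{proof}
Fix $i$, and write $a_i,Q$ for the old values and $a_i^+,Q^+$ for the new ones. Let $\hat\ell\le\ug_i$, with slope $\hat v$, be the minorant obtained from (\ref{anchor}) at the anchor of step $t$. The probes are symmetric about $c_t$ and $\|c_t-\hat c\|_Q\le s$, so
\begin{align}
\mu_{i,t}\ge\hat\ell(c_t)&\ge\hat\ell(\hat c)-s\|\hat v-a_i\|_{Q^{-1}}+a_i^\top(c_t-\hat c)\notag\\
&\ge\ell_i^\star(\hat c)-s\|v_i^\star-a_i\|_{Q^{-1}}-\delta+a_i^\top(c_t-\hat c)\ \ge\ \ell_i^\star(c_t)-2s\|v_i^\star-a_i\|_{Q^{-1}}-\delta. \label{fallback}
\end{align}
Let $\ell'$, with slope $a_i^+$, be the minorant obtained from (\ref{ref}). Then $\ell'(\bar c_i)\ge\ell_i^\star(\bar c_i)-\delta$. Apply Lemma~\ref{llearner} to $(\ell_i^\star,\ell')$ and add (\ref{fallback}) with the weights $1-\eta_{i,t}$, whose sum is at most $B$:
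\begin{align}
\sum_t\big(\mu_{i,t}-\ell_i^\star(c_t)\big)\ge r\sum_t\eta_{i,t}\|v_i^\star-a_i^+\|_{A_t^{-1}}-2sB\|v_i^\star-a_i\|_{Q^{-1}}-3T\delta. \label{client}
\end{align}
Put $w=v_i^\star-a_i^+$, and take $u$ with $\|u\|_{Q^+}=1$ and $u^\top w=\|w\|_{(Q^+)^{-1}}$. The average of $\|u\|_{A_t}^2$ is $3$, so at most $T/4$ steps have $\|u\|^2_{A_t}>12$. At least $T/2$ steps have $\eta_{i,t}=1$. Since $\|w\|_{A_t^{-1}}\ge u^\top w/\|u\|_{A_t}$, we get
\[
\sum_t\eta_{i,t}\|w\|_{A_t^{-1}}\ge\frac{T}{14}\|w\|_{(Q^+)^{-1}}.
\]
In a recorded step, $\uF\le\tau$ at all probes, so $\sum_i\mu_{i,t}+m\|c_t\|^2\le\tau$. By optimality of $x^\star$, $\sum_i\ell_i^\star(c_t)+m\|c_t\|^2\ge F^\star$. Summing (\ref{client}) over $i$ gives
\[
T(\tau-F^\star)\ge\frac{rT}{14}E^+-2sBE-3mT\delta.
\]
The claim follows from $T\ge56sB/r$.
\end{proof}

\begin{theorem}\label{upper}
Under Assumptions~\ref{a1} and \ref{a2}, a deterministic server finds $\hat x$ with $\|\hat x-x^\star\|\le\epsilon D$ in
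\[
O\big(d^{5/3}\log^7(md\kappa/\epsilon)\big)
\]
rounds of the form (\ref{round}).
\end{theorem}
\begin{proof}
Normalize $\gamma=D=1$. Suppose $\tau\le F^\star-\epsilon_0$. By Lemma~\ref{lstage}, each completed stage gives $E^+\le E/2-7\epsilon_0$, and initially $E\le2mL$. Completing all stages would make $E$ negative, so Alg.~1 returns ``certified''. For any $\tau$, the test therefore establishes either $\min_{\mathbb B_1}\uF\ge\tau-\epsilon_0$ or $F^\star<\tau+\epsilon_0$.

Bisection on $[0,2mL^2]$ reaches $\min_{\mathbb B_1}\uF\ge F^\star-3\epsilon_0$ after $O(\Lambda)$ tests. Let $\hat x$ minimize $\uF$ on $\mathbb B_1$. By strong convexity,
\[
m\|\hat x-x^\star\|^2\le\uF(x^\star)-\uF(\hat x)\le3\epsilon_0=\epsilon^2.
\]

Within a stage, $Q$ is fixed and $\Phi$ decreases by $O(d\Lambda)$ in total. By Lemma~\ref{lserver}(c) there are $O(d\Lambda^2)$ cuts, so Alg.~2 is run $O(T)=O(d^{5/3}\Lambda^{5/2})$ times, at $O(\Lambda^2)$ rounds each. By Lemma~\ref{lserver}(b) there are $O(d\Lambda/s^2)=O(d^{2/3}\Lambda^3)$ anchors, at $O(d\Lambda)$ rounds each. A stage thus takes $O(d^{5/3}\Lambda^{9/2})$ rounds, and there are $O(\Lambda^2)$ stages in all.
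\end{proof}

\section{Lower bound}
Our adversary reveals nearly orthogonal directions one at a time, as in \cite{nemirovski,woodworth,parallel}, and smooths locally, as in \cite{guzman}. The new feature is that each direction is withheld for $\Omega(d)$ rounds, by a client that has already answered far more than $d$ queries.

The notation of Secs.~II and III is not used here. Let $m\ge\sqrt d$ and put
\begin{gather*}
n=\Big\lfloor\frac{d-1}3\Big\rfloor,\qquad N=\min\{m-1,n\},\qquad M=\Big\lfloor\frac{\min\{\sqrt m\,d^{1/4},d^{2/3}\}}{\log d}\Big\rfloor,\qquad n_0=\Big\lfloor\frac n4\Big\rfloor,\\
T=Mn_0,\qquad\delta=\sqrt{32\log d/n},\qquad\zeta=\sqrt M\delta^2,\qquad\nu=\sqrt{n_0}\,\delta^2.
\end{gather*}
We have $M\zeta=O(1/\sqrt{\log d})$ and $\nu M^2/N=O(1/\log d)$. So for large $d$,
\begin{align}
1\le M\le N/2,\qquad\delta,\nu\le1,\qquad M\zeta\le\tfrac1{12},\qquad\nu\,(4M^2/N+4\log d)\le\tfrac16. \label{small}
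\end{align}

\begin{lemma}\label{lgame}
Let $d$ be large. Suppose that in rounds $t=1,\dots,T$ a deterministic rule chooses queries $v_{0,t},\dots,v_{N,t}\in\R^d$ from the replies of earlier rounds. There are replies $y_{i,t}$ and a point $x^\circ$, all of norm at most $2$, and vectors $\pi_0,\dots,\pi_N$ of norm $d^{O(1)}$ and sum zero, such that for all $i$ and $t$:
\begin{enumerate}
\item[(a)] $v_{i,t}^\top y\le v_{i,t}^\top y_{i,t}$ for $y=x^\circ$ and for $y=y_{i,t'}$ with $t'>t$;
\item[(b)] $\pi_i^\top(x^\circ-y_{i,t})\ge1/2$.
\end{enumerate}
The first coordinate of $x^\circ$ can be set to either $1$ or $-1$ after the last round.
\end{lemma}
\begin{proof}
\emph{Construction.} Use the coordinate subspace $\R\times X\times W\times\R^N$ of $\R^d$, where $\dim X=\dim W=n$. A \emph{random direction} in a subspace of dimension $k\ge n/2$ is $k^{-1/2}$ times a sum of orthonormal basis vectors with independent random signs. Such a unit vector $e$ satisfies
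\begin{align}
\E\exp(u^\top e)\le\exp(\|u\|^2/n)\qquad\text{for all }u. \label{subg}
\end{align}
All random choices below range over finite sets. Divide the rounds into $M$ phases of length $n_0$.

At the end of phase $j$, draw a random direction $a_j$ in $X_j=X\cap\{a_1,\dots,a_{j-1}\}^\perp$, using a basis that depends only on $a_1,\dots,a_{j-1}$. Put $z_j=M^{-1/2}\sum_{k<j}a_k$ and $z^\circ=z_{M+1}$. Let $\mathbb P_j$ be the law of $z^\circ$ given $a_1,\dots,a_{j-1}$. During phase $j$, it is also the law of $z^\circ$ given the whole past.

At the start of phase $j$, draw the \emph{active} client $i_j$ uniformly from those of $1,\dots,N$ not drawn before. The clients of $1,\dots,N$ that remain undrawn are \emph{waiting}. Let
\[
\Sigma_j=\Big\{\sigma\in[0,1]^N:\textstyle\sum_l\sigma_l\le M,\ \sigma_{i_1}=\dots=\sigma_{i_j}=1\Big\}.
\]
These sets decrease to a single point $\sigma^\circ$. In each round, after seeing the queries, draw a random direction $e$ in the subspace of $W$ orthogonal to the earlier $e$'s of this phase and to the queries made to $i_j$ in this phase, including the current one. Let $s_j$ be the sum of the $e$'s of phase $j$.

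Keep a polyhedron $P\subseteq X$, initially $X$, and process the queries one at a time. With $p=d^{-4}$, consider the zonoid region \cite{koshevoy}
\[
Y=\Big\{\frac1p\int z\,\phi(z)\,d\mathbb P_j\ :\ 0\le\phi\le\mathbf 1_P,\ \int\phi\,d\mathbb P_j=p\Big\}\subseteq P\cap(z_j+X_j).
\]
Abort if $\mathbb P_j(P)<p$. Otherwise, the reply to a query $v$ to client $i$ maximizes $v^\top y$ over all $y=(y^0,z,w,\sigma/\sqrt M)$ with $y^0\in[-1,1]$, $z\in Y$, $\sigma\in\Sigma_j$ and
\[
\|w\|\le\delta\sigma_i\ \text{ if $i$ is waiting},\qquad w=e\ \text{ if $i$ is active},\qquad w=0\ \text{ otherwise}.
\]
For a waiting client we take $w=\delta\sigma_iv^W/\|v^W\|$, where $v^W$ is the component of $v$ in $W$, and $w=0$ if $v^W=0$. We then replace $P$ by $\{z'\in P:v^\top z'\le v^\top z\}$. Finally, $x^\circ=(\pm1,z^\circ,0,\sigma^\circ/\sqrt M)$. Each of the four components of these points has norm at most $1$.

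\emph{A good outcome exists.} An update of $P$ removes $\mathbb P_j$-mass less than $p$, since otherwise the removed part would give a better point of $Y$. There are at most $d^3$ queries, so $z^\circ$ is ever removed with probability at most $1/d$. (After an abort we still draw the remaining $a_j$.) Given an abort, $z^\circ$ has been removed with conditional probability at least $1/2$. So an abort has probability at most $2/d$.

For $z\in Y$, Jensen's inequality and (\ref{subg}) give $p\exp(u^\top(z-z_j))\le\exp(\|u\|^2/n)$. Taking $u=n(z-z_j)/2$ shows $\|z-z_j\|\le\delta$. For every query $v$ of phase $j$ and its reply, we require
\begin{align}
&|a_k^\top(z-z_j)|\le\delta^2&&\text{for }k\ge j,\label{e1}\\
&|e^\top v|\le\delta\|v^W\|,\quad|s_k^\top v|\le\delta\sqrt{n_0}\|v^W\|&&\text{for $k>j$ and every $e$ of phase }k,\label{e2}\\
&\textstyle\sum_{k>j}\sigma_{i_k}\le4M^2/N+4\log d.\label{e3}
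\end{align}
By (\ref{subg}), applied conditionally, each of the $O(d^5)$ conditions (\ref{e1}) and (\ref{e2}) fails with probability at most $2\exp(-n\delta^2/4)=2d^{-8}$. The terms in (\ref{e3}) lie in $[0,1]$ and have conditional mean at most $2M/N$. The exponential of their sum thus has mean at most $\exp(4M^2/N)$, and each condition (\ref{e3}) fails with probability at most $d^{-4}$. We can therefore fix an outcome with no abort, in which $z^\circ$ is never removed and (\ref{e1})--(\ref{e3}) hold.

\emph{Proof of (a).} Let $v=v_{i,t}$. The reply maximizes separately over $y^0$, over $z$ and over $(w,\sigma)$. The claim is clear for $y^0$. It holds for $z$ because $z^\circ$ and all later sets $Y$ lie in the updated $P$. Consider a later pair $(w',\sigma')$; then $\sigma'\in\Sigma_j$. If $i$ was not waiting in round $t$, then $v^\top w=v^\top w'=0$, and we are done. If $i$ was waiting, then $(w',\sigma')$ was available in round $t$, unless $w'=e$ and $\sigma'_i=1$. In that case $v^\top e\le\delta\|v^W\|$ by (\ref{e2}), so an available pair with the same $\sigma'$ is at least as good.

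\emph{Proof of (b).} Put $\alpha_0=0$, $\alpha_k=\sqrt Ma_k$ and $\beta_k=\alpha_{k-1}-\sqrt M\,\mathbf e_{i_k}$, where $\mathbf e_l$ is the $l$th unit vector of the factor $\R^N$. Let $y$ be a reply of phase $j$. By (\ref{e1}) and $z-z_j\in X_j$,
\[
\big|\alpha_k^\top(x^\circ-y)-\mathbf 1\{k\ge j\}\big|\le\zeta,\qquad\big|\beta_k^\top(x^\circ-y)-\sigma_{i_k}\mathbf 1\{k>j\}\big|\le\zeta.
\]
Define
\[
u_{i_k}=\frac{\alpha_M}{3M}-(\alpha_k-\alpha_{k-1})-s_k+\nu\beta_k,\qquad u_0=\frac{\alpha_M}3+\sum_{k=1}^M(s_k-\nu\beta_k),
\]
and $u_i=0$ for the other clients. Then $\sum_iu_i=-\alpha_M/3$.

If $y$ is a reply of client $i_k$, then $-s_k^\top(x^\circ-y)=s_k^\top w$. This equals $1$ for $j=k$ and $0$ for $j>k$, and by (\ref{e2}) it is at least $-\nu\sigma_{i_k}$ for $j<k$. In all three cases $u_{i_k}^\top(x^\circ-y)\ge1/(3M)-4\zeta\ge0$. If $y$ is a reply of client $0$, then $w=0$, and by (\ref{small}) and (\ref{e3}),
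\[
u_0^\top(x^\circ-y)\ge\tfrac13-\nu\textstyle\sum_{k>j}\sigma_{i_k}-2M\zeta\ge0.
\]
Since $\alpha_M^\top(x^\circ-y)\ge1/2$ for every reply, we can take $\pi_i=\alpha_M+3(N+1)u_i$.
\end{proof}

\begin{theorem}\label{lower}
There is an absolute constant $C$ such that the following holds for $d\ge C$, $m\ge\sqrt d$ and $\kappa\ge md^C$. Every deterministic server that guarantees $\|\hat x-x^\star\|\le D/15$ under Assumptions~\ref{a1} and \ref{a2} needs
\[
\Omega\big(\min\{\sqrt m\,d^{5/4},\,d^{5/3}\}/\log d\big)
\]
rounds of the form (\ref{round}). This remains true if the losses are $\gamma$-strongly convex with Lipschitz Hessians, and each client also uploads its Hessian at the local solution.
\end{theorem}
\begin{proof}
Let $\chi$ be a smooth even probability density supported in the ball of radius $1/8$, with $\beta:=2\int\|\nabla\chi\|=d^{O(1)}$. A product of one-dimensional bumps will do. By scaling we may take $D=7$ and $\gamma=1/(m(\beta+1))$. Then $L_2=\kappa\gamma\ge d^C/(\beta+1)\ge1$. Number the clients from $0$, and give those beyond $N$ the loss $\frac\gamma2\|x\|^2$. Then
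\[
F=\sum_{i=0}^Ng_i+\frac{\lambda'}2\|\cdot\|^2,\qquad\lambda'=2\gamma(2m-N-1)\in\Big[\frac2{\beta+1},4\Big].
\]

Run the method for $T$ rounds against Lemma~\ref{lgame}. In round $t$, client $i\le N$ answers as if
\[
g_i^*=\psi_{i,t}*\chi+\frac{\|\cdot\|^2}{2L_2},\qquad\psi_{i,t}(v)=\max_{t'\le t}\{y_{i,t'}^\top v-t'\}.
\]
Choose the first coordinate of $x^\circ$ so that the output satisfies $\|\hat x-x^\circ\|\ge1$. Define the actual $g_i^*$ by the same formula with $t=T+1$ and $y_{i,T+1}=x^\circ$.

By Lemma~\ref{lgame}(a), the pieces added after round $t$ lie at least $1$ below $\psi_{i,t}$ at $v_{i,t}$. All slopes have norm at most $2$, so $\psi_{i,T+1}=\psi_{i,t}$ within distance $1/4$ of $v_{i,t}$. The answers, including Hessians, therefore agree with the actual $g_i^*$. This function has bounded third derivatives, and $L_2^{-1}I\preceq\nabla^2g_i^*\preceq(\beta+1)I$. Hence $f_i=g_i-\frac\gamma2\|\cdot\|^2$ has a Lipschitz Hessian that lies between $\gamma I$ and $L_2I$.

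It remains to locate $x^\star$. Put $v_i^\circ=(2T+34)\pi_i-\lambda'x^\circ/(N+1)$. Then $\sum_iv_i^\circ=-\lambda'x^\circ$, and $(x^\circ-y_{i,t})^\top v_i^\circ\ge T+1$ for $t\le T$ by Lemma~\ref{lgame}(b). So $\psi_{i,T+1}$ equals its last piece within distance $1/4$ of $v_i^\circ$. Since $g_i^*$ dominates that piece everywhere, $g_i(x^\circ)\le T+1$. For all $x$,
\[
g_i(x)\ge x^\top v_i^\circ-g_i^*(v_i^\circ)\ge g_i(x^\circ)+(x-x^\circ)^\top v_i^\circ-\frac{\|v_i^\circ\|^2}{2L_2}.
\]
Summing gives $F(x)\ge F(x^\circ)+\frac{\lambda'}2\|x-x^\circ\|^2-d^{O(1)}/L_2$. For large $C$ this forces $\|x^\star-x^\circ\|\le1/2$, and so $\|\hat x-x^\star\|\ge1/2>D/15$.

Finally, $\|x^\star\|\le5/2$. For $v=\nabla g_i(x^\star)$ we have $x^\star=\nabla g_i^*(v)$, so $\|x^\star-v/L_2\|\le2$. Thus $\|\nabla f_i(x^\star)\|\le7L_2$, and Assumption~\ref{a2} holds. The method needs more than $T=Mn_0$ rounds.
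\end{proof}

\section{Discussions}
\emph{The cost of working on the envelope}:\\
Let $m\ge d^{5/6}$, $\kappa\ge md^C$ and $\epsilon\le1/15$, with $m$, $\kappa$ and $1/\epsilon$ polynomial in $d$. By Theorems~\ref{upper} and \ref{lower}, the deterministic round complexity is $\tilde\Theta(d^{5/3})$. If the clients upload $f_i(x)$ and $\nabla f_i(x)$ at a point chosen by the server, the center of gravity method needs only $\tilde O(d)$ rounds, with messages of the same size. In the worst case, the local solves thus cost an extra factor $\tilde\Omega(d^{2/3})$.

\emph{Quasi-Newton and Newton methods}:\\
The hard losses satisfy both assumptions of \cite{yi}, and an iteration of QND2R uses at most two local solves per client. Theorem~\ref{lower} therefore bounds from below the number of iterations before its superlinear rate can deliver even constant accuracy. The same holds for Newton's method on the envelope, with any deterministic stepsize rule.

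\emph{Server computation}:\\
Theorem~\ref{upper} concerns communication and local solves. Computing a leader involves maximizing a convex function, and we do not know a polynomial time implementation.

\emph{What is not settled}:\\
For $\sqrt d<m<d^{5/6}$, our bounds place the complexity between $\sqrt m\,d^{5/4}$ and $\min\{md,d^{5/3}\}$, up to logarithms. The adversary adapts to the queries, so Theorem~\ref{lower} does not cover randomized servers. We have not optimized the logarithmic factors or the threshold on $\kappa$.

\begin{thebibliography}{99}
\bibitem{yi} D. Yi and N. M. Freris, ``Communication efficient quasi-Newton distributed optimization based on the Douglas-Rachford envelope,'' arXiv:2409.04049, 2024.
\bibitem{patrinos} P. Patrinos, L. Stella, and A. Bemporad, ``Douglas-Rachford splitting: Complexity estimates and accelerated variants,'' in \emph{IEEE CDC}, 2014.
\bibitem{bubeck} S. Bubeck, ``Convex optimization: Algorithms and complexity,'' \emph{Found. Trends Mach. Learn.}, vol. 8, 2015.
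\bibitem{gls} M. Gr\"otschel, L. Lov\'asz, and A. Schrijver, \emph{Geometric Algorithms and Combinatorial Optimization}. Springer, 1988.
\bibitem{lsw} Y. T. Lee, A. Sidford, and S. C. Wong, ``A faster cutting plane method and its implications for combinatorial and convex optimization,'' in \emph{FOCS}, 2015.
\bibitem{halbey} J. Halbey, K. Welzel, and S. Pokutta, ``Logarithmic oracle complexity for convex minimization with linear oracles,'' arXiv:2612.41315.
\bibitem{dong} S. Dong, H. Jiang, Y. T. Lee, S. Padmanabhan, and G. Ye, ``Decomposable non-smooth convex optimization with nearly-linear gradient oracle complexity,'' arXiv:2208.03811, 2022.
\bibitem{ghadiri} M. Ghadiri, Y. T. Lee, S. Padmanabhan, W. Swartworth, D. P. Woodruff, and G. Ye, ``Improving the bit complexity of communication for distributed convex optimization,'' in \emph{STOC}, 2024.
\bibitem{arjevani} Y. Arjevani and O. Shamir, ``Communication complexity of distributed convex learning and optimization,'' in \emph{NIPS}, 2015.
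\bibitem{scaman} K. Scaman, F. Bach, S. Bubeck, Y. T. Lee, and L. Massouli\'e, ``Optimal algorithms for smooth and strongly convex distributed optimization in networks,'' in \emph{ICML}, 2017.
\bibitem{obozov} M. Obozov and A. Gasnikov, ``Optimal oracle complexity across all dimensions with quadratic work per iteration,'' arXiv:2612.37288, 2026.
\bibitem{kalai} A. Kalai and S. Vempala, ``Efficient algorithms for online decision problems,'' \emph{J. Comput. Syst. Sci.}, vol. 71, 2005.
\bibitem{giannopoulos} A. Giannopoulos and V. Milman, ``Extremal problems and isotropic positions of convex bodies,'' \emph{Israel J. Math.}, vol. 117, 2000.
\bibitem{chasing} S. Bubeck, B. Klartag, Y. T. Lee, Y. Li, and M. Sellke, ``Chasing nested convex bodies nearly optimally,'' in \emph{SODA}, 2020.
\bibitem{nemirovski} A. Nemirovski, ``On parallel complexity of nonsmooth convex optimization,'' \emph{J. Complexity}, vol. 10, 1994.
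\bibitem{woodworth} B. Woodworth and N. Srebro, ``Tight complexity bounds for optimizing composite objectives,'' in \emph{NIPS}, 2016.
\bibitem{parallel} S. Bubeck, Q. Jiang, Y. T. Lee, Y. Li, and A. Sidford, ``Complexity of highly parallel non-smooth convex optimization,'' in \emph{NeurIPS}, 2019.
\bibitem{guzman} C. Guzm\'an and A. Nemirovski, ``On lower complexity bounds for large-scale smooth convex optimization,'' \emph{J. Complexity}, vol. 31, 2015.
\bibitem{koshevoy} G. Koshevoy and K. Mosler, ``Zonoid trimming for multivariate distributions,'' \emph{Ann. Statist.}, vol. 25, 1997.
\end{thebibliography}
\end{document}
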